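# Two Reflections Prove the Convergence of the Virtual Transmission Method for Resistor Networks with Level-One Tearing or Grounded Sub-Circuits

Claude

*Autonomous unpublished manuscript*

*Abstract*—The Virtual Transmission Method (VTM) of Wei and Yang solves a grounded resistor network by tearing it into N sub-circuits joined by lossless lines. This paper gives a short proof of its convergence, based on the fact that two consecutive iterations cannot both be lossless. The proof holds for every N and every symmetric positive definite (SPD) characteristic impedance matrix, and it gives geometric convergence. It covers every level-one tearing, including those with floating sub-circuits. It covers multilevel tearing under a grounding condition, which holds in particular when all sub-circuit matrices are SPD. A three-node example shows that the multilevel theorem is false without some such condition. A separate criterion decides the remaining cases.

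## I. INTRODUCTION

LOSSLESS lines carry an error from one sub-circuit to another, but only resistors can remove it. A convergence proof for VTM must therefore show that no voltage error can avoid the resistors forever. In this paper we show that, under a grounding condition, it cannot avoid them for two iterations.

Wei and Yang [1, Theorem 1] state that VTM converges for a resistor network torn into N sub-circuits whenever the characteristic impedance matrix is SPD. Their appendix treats N = 2 with level-one tearing and SPD sub-circuits. It uses Schur complements, matrix square roots, two diagonalizations, the spectral radius formula, and a long matrix identity for the limit. For the general case they refer to a preprint. Their report [2, Theorem 6.1] asserts convergence for multilevel tearing with semidefinite sub-circuits. We have not examined those general proofs, but Section VIII shows that the unrestricted statement is false.

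VTM is a discrete Schwarz method with Robin conditions, and the shortest earlier proofs known to us come from that field. [3] and [4] introduced the energy argument. It subtracts a fixed point and sums the dissipated power over all iterations. For floating subdomains, it then passes to the limit from one subdomain to the next. [5] applies the energy identity to eigenvectors of the iteration. [6] treats discrete cross points, with SPD subdomain matrices and diagonal Robin matrices. It first constructs a fixed point by splitting fluxes along a graph [6, Lemmas 3.1 and B.1], and then sums the energy [6, Theorem 3.2]. [7] gives a unified theory of this family of methods.

The same iteration appears in distributed optimization. [8] identifies it with Peaceman–Rachford splitting and proves geometric convergence for smooth, strongly convex local costs. For circuits, this means SPD sub-circuits.

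We borrow three ingredients. The energy identity (7) is that of [3, 4]. The subspace V of the appendix, and the idea of taking iterations in pairs, occur in [8, 9]. Our addition is the observation that two lossless iterations simply exchange the voltages at the ends of a line that carries no current. This handles all floating sub-circuits at once, however far they are from the ground.

The proof then reduces to one lemma and a geometric series. It needs no construction of a fixed point, no passage to the limit across sub-circuits, no eigenvalues and no damping. When all sub-circuits are grounded, the saving over [6] is modest: the flux construction disappears, and geometric convergence is gained. The larger saving is that the same few lines cover floating sub-circuits and coupled lines, under condition (G) of Section VII.

Sections II and III give the equations of the network and the lines. Section IV explains the idea. Sections V and VI define the tearing and the iteration. Section VII states the results, Section VIII gives the counterexample, and Section IX concludes. The proofs are in the appendix.

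## II. LINEAR SYSTEM OF CIRCUIT

Throughout, the network is finite and consists of positive resistors and current sources. It is *grounded*, meaning that every node is joined to the ground by a path of resistors. Its nodal equations are

$$Av=b. \tag{1}$$

The form $v^TAv$ is the power dissipated in the resistors, so $A$ is SPD. We call the unique solution of (1) the *answer*.

## III. TRANSMISSION LINE

Consider $m$ lossless lines with unit delay and an SPD characteristic impedance matrix $Z_0$ of order $m$. Two lines are *coupled* if their entry in $Z_0$ is nonzero. The ends of the lines are called *ports*. List the first ends and then the second ends, and put

$$Z=\begin{bmatrix}Z_0&0\\0&Z_0\end{bmatrix},\qquad P=\begin{bmatrix}0&I\\I&0\end{bmatrix},\qquad W=Z^{-1}.$$

Let $u$ be the port voltages and $i$ the currents flowing from the ports into the circuit. The transmission delay equations are

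$$u^{k+1}+Zi^{k+1}=P\,(u^k-Zi^k). \tag{2}$$

For port vectors, norms and orthogonality always refer to the inner product $\langle a,a'\rangle=a^TWa'$. Since $PZ=ZP$, the exchange $P$ is a self-adjoint isometry.

## IV. PHYSICAL BACKGROUND

This section only motivates the proof. Switch off the sources. In each iteration, the waves on the lines lose the energy that the resistors dissipate.

A single iteration may lose nothing. A *floating* sub-circuit, one with no resistor to the ground, can stay at a constant nonzero voltage and reflect everything.

Now suppose that two consecutive iterations lose nothing. With level-one tearing, no line then carries current, so each line exchanges the voltages at its ends. If one end is at zero volts in both iterations, so is the other. The ground is at zero volts in both iterations, and hence so is the whole circuit.

## V. WIRE TEARING

Wire tearing replaces each interfacial node by several *copies*. An inner node is its own single copy. The copies are distributed among N sub-circuits, which share the ground.

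Each current source is divided among the copies of its node. Each conductance is divided into positive parts, and each part joins copies of the original end nodes within one sub-circuit. Lines join only copies of the same node, and they make the copies of each node a connected graph.

A node is *torn once* if it has two copies and one line. The tearing is *level-one* if every interfacial node is torn once. Otherwise it is *multilevel*. For example, level-two tearing in [2] gives four copies in a ring.

Let $x$ be the voltages of the copies, $f$ the divided sources, and $K$ the block diagonal matrix formed by the N sub-circuit matrices. Let $B$ be the 0–1 matrix that assigns to each port the voltage of its copy. The sub-circuit equations are

$$Kx=f+B^Ti,\qquad u=Bx. \tag{3}$$

If resistor $r$ of the torn network has conductance $g_r$ and voltage drop $\Delta_r x$, then

$$x^TKx=\sum_r g_r(\Delta_r x)^2. \tag{4}$$

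## VI. VIRTUAL TRANSMISSION METHOD

VTM starts from arbitrary $u^0,i^0$ and solves (2) and (3) at each iteration. Write $a=u+Zi$ for the incident wave. Then $i=W(a-Bx)$, and for $k\ge1$ the iteration is

$$(K+B^TWB)\,x^k=f+B^TWa^k,\qquad a^{k+1}=P\,(2Bx^k-a^k). \tag{5}$$

The matrix on the left is SPD, so the iteration is well defined. Indeed, if its quadratic form vanishes at $x$, then $x$ is zero at every port and has no drop across any resistor. Every copy has a resistor path to a port or to the ground, so $x=0$.

When $Z$ couples only ports of the same sub-circuit, (5) splits into N independent solves. The proofs do not need this.

## VII. CONVERGENCE THEORY

Call a line *plain* if it comes from a node torn once, and so does every line coupled to it, directly or through other lines. The grounding condition is:

**(G)** Every copy is joined to the ground by a path of resistors and plain lines.

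**Theorem 1** (Convergence): Let a grounded resistor network be torn into N sub-circuits, let $Z_0$ be SPD, and assume (G). Then, for all sources and initial values, the voltage of every copy converges geometrically to the answer at its original node.

Condition (G) holds automatically in two cases.

1. *Level-one tearing, with any SPD $Z_0$.* Every line is plain, so (G) follows from the grounding of the original network. Floating sub-circuits are allowed.
2. *Any tearing with SPD sub-circuit matrices, with any SPD $Z_0$.* By (4), every copy reaches the ground through resistors alone. The proof in [1] already uses this assumption for N = 2.

Condition (G) also allows floating sub-circuits in multilevel tearing. For diagonal $Z_0$, it asks only that the paths to the ground cross lines at nodes torn once.

The next statement decides the cases in which (G) fails. It is not used in the proof of Theorem 1.

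**Theorem 2** (Remaining Cases): Consider any tearing of a grounded resistor network, with any SPD $Z_0$.

(a) The voltage drop across every resistor converges to its value in the original network.

(b) The voltages of the copies converge to the answer for all initial values if and only if there are no real $y\neq0$ and $c\in(-1,1)$ such that

$$Ky=0,\qquad B^TW(P-cI)By=0. \tag{6}$$

## VIII. EXAMPLE

We show that (G) cannot simply be deleted from Theorem 1.

Take three nodes $o,p,q$. Attach four unit resistors to $o$: two lead to the ground, one to $p$ and one to $q$. Inject the currents $2$ at $p$ and $-2$ at $q$. Then (1) is

$$\begin{bmatrix}4&-1&-1\\-1&1&0\\-1&0&1\end{bmatrix}\begin{bmatrix}v_o\\v_p\\v_q\end{bmatrix}=\begin{bmatrix}0\\2\\-2\end{bmatrix},$$

and the answer is $(0,2,-2)$.

Tear $o$ into four copies joined in the ring 1–2–3–4–1, with $Z_0=I$. Give one ground resistor to copy 1 and the other to copy 3. Give the branch to $p$ to copy 2, and the branch to $q$ to copy 4. Start from $u^0=i^0=0$, as in [1].

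Exchanging 2 with 4 and $p$ with $q$ reverses the sign of the sources, and hence of every iterate. Thus $x_1^k=x_3^k=0$. By the symmetry between 1 and 3, both ports of copy 2 receive the same wave $\alpha^k$.

The current injected at $p$ must leave through these two ports, so each has inflow $-1$. Hence $x_2^k=\alpha^k+1$, and the outgoing wave is $\alpha^k+2$. Copies 1 and 3 return this wave with the opposite sign, so $\alpha^{k+2}=-\alpha^k-2$. Since $\alpha^1=\alpha^2=0$,

$$x_2^k=1,\ 1,\ -1,\ -1,\ 1,\ 1,\ -1,\ -1,\ \dots$$

So VTM does not converge. In (6), this corresponds to $c=0$, with $y=1$ on sub-circuit 2, $y=-1$ on sub-circuit 4, and $y=0$ elsewhere.

Each line sees an ideal current source at one end and, by symmetry, a short circuit at the other. The failure of undamped wave iterations between ideal current and voltage sources is known; see [10]. Here the tearing itself creates that situation.

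## IX. CONCLUSION AND FUTURE WORK

Under (G), two iterations of VTM strictly contract the part of the wave error that affects the voltages. This proves the convergence theorem of [1] for all level-one tearings and for all multilevel tearings with SPD sub-circuits. Multilevel tearing with floating sub-circuits can oscillate, and (6) says exactly when.

Our contraction factor comes from compactness. Bounding it in terms of the network and $Z_0$ would help in choosing the preconditioner. We make no claim about unsymmetrical systems.

## APPENDIX

### A. Proof of Theorem 1

Let $T$ be the linear map $a^k\mapsto a^{k+1}$ given by (5) with $f=0$, and put

$$V=\operatorname{range}B+\operatorname{range}PB.$$

We have $PV=V$, so the iteration (5) maps $V$ into $V$ for every $f$. For level-one tearing, $V$ is the whole port space.

**Lemma 1**: Under (G), $\|T^2a\|<\|a\|$ for every nonzero $a\in V$.

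Proof: Take $f=0$. Let $x,u,i$ belong to the wave $a$, and let $x',u',i'$ belong to $Ta$. By (2) and (3),

$$\|a\|^2-\|Ta\|^2=\|u+Zi\|^2-\|u-Zi\|^2=4u^Ti=4x^TKx\ \ge 0. \tag{7}$$

This identity holds for every wave and does not use (G).

Suppose that $a\in V$ and $\|T^2a\|\ge\|a\|$. By (7) and (4), neither $x$ nor $x'$ has a drop across any resistor. Hence $B^Ti=Kx=0$ and $B^Ti'=Kx'=0$.

Each end of a plain line is the only port of its copy, so $i$ and $i'$ vanish there. Plain lines are coupled only to plain lines, so $Zi$ and $Zi'$ vanish there too. On a plain line with ends $s,t$, equation (2) therefore reads

$$u'_s=u_t,\qquad u'_t=u_s.$$

Thus the property "$x$ and $x'$ are both zero" passes across every resistor and every plain line. It holds at the ground, so (G) gives $x=x'=0$.

Now (5) gives $B^TWa=0$, then $Ta=-Pa$, and then $B^TWPa=0$. So $a$ is orthogonal to $V$, and $a=0$. ∎

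We now restore the sources. If $n\perp V$, then $B^TWn=0$ and $Pn\perp V$. By (5), adding $n$ to $a^k$ leaves $x^k$ unchanged and adds $-Pn$ to $a^{k+1}$. So the component of $a^1$ orthogonal to $V$ never affects a voltage, and we may assume $a^1\in V$.

By Lemma 1 and compactness of the unit sphere, $T^2$ has norm $\theta<1$ on $V$. The differences $d^k=a^{k+1}-a^k$ lie in $V$ and satisfy $d^{k+1}=Td^k$. Hence

$$\|d^{k+2}\|\le\theta\,\|d^k\|.$$

So $a^k$ converges geometrically, and so do $x^k,u^k,i^k$, which are affine functions of it.

By (2), the limits satisfy

$$(I-P)u=-Z(I+P)i.$$

The exchange $P$ reverses the sign of the left side and fixes the right side, so both sides are zero. Thus the two ends of each line have equal voltages and opposite currents. All copies of a node therefore share one voltage. Adding the rows of (3) over these copies cancels the line currents and reassembles the divided conductances and sources. The result is (1), so the limit is the answer. ∎

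### B. Proof of Theorem 2

This complement uses the classical methods: that of [3, 6] for (a), and that of [5] for (b).

(a) Let $x^*$ assign the answer to all copies. By (1), the entries of $Kx^*-f$ sum to zero over the copies of each node. Routing them along a spanning tree of that node's lines gives currents $i^*=-Pi^*$ with $B^Ti^*=Kx^*-f$. The pair $(x^*,i^*)$ is a fixed point of (2) and (3). After subtracting it, we may assume that $f=0$ and that the answer is zero.

Summing (7) over the iterations gives $\sum_k (x^k)^TKx^k<\infty$. By (4), every resistor drop tends to zero.

(b) Keep $f=0$. By (7), the powers of $T$ are bounded. So its eigenvalues have modulus at most 1, and those of modulus 1 are semisimple. Convergence therefore fails for some initial values exactly when there is a complex eigenvector $a$, with eigenvalue $|\lambda|=1$, whose voltage vector $y$ in (5) is nonzero.

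Take such an eigenvector and put $u=By$. Applying (7) to the real and imaginary parts of $a$ and adding gives $Ky=0$. Then (5) becomes

$$B^TW(a-u)=0,\qquad (I+\lambda P)a=2u. \tag{8}$$

Let $c=\operatorname{Re}\lambda$, so that $1+\lambda^2=2\lambda c$. Multiplying the second equation by $I-\lambda P$ and rearranging gives

$$(1-\lambda^2)(a-u)=2\lambda\,(cI-P)u. \tag{9}$$

If $\lambda=\pm1$, then $Pu=\pm u$. The property $y=0$ then passes from the ground across every resistor and every line, contrary to $y\ne0$. Hence $-1<c<1$. Applying $B^TW$ to (9) gives (6), and the real or the imaginary part of $y$ is a nonzero real solution.

Conversely, let $y\neq0$ and $c\in(-1,1)$ satisfy (6). Choose $\lambda$ with $|\lambda|=1$ and $\operatorname{Re}\lambda=c$. Since $\lambda\neq\pm1$, we may put $u=By$ and $a=2(I+\lambda P)^{-1}u$. Then (9) holds, and together with (6) it gives the first equation of (8). Since $Ky=0$, (5) shows that $a$ has the voltage vector $y\ne0$ and that $Ta=\lambda a$. ∎
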